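# How Much Can Any Policy Gain over LRU in an NDN Router? An Asymptotically Tight Factor for Independent Stationary Requests and a Common Download Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Named Data Networking (NDN) router, the pending interest table (PIT) merges requests that arrive during a download. Ahmadi, Roberts, Leonardi and Movaghar observed that this reduces the benefit of adding a filter to an LRU content store. We determine the largest benefit that any policy can bring. We assume that contents have independent stationary request processes and that every download takes the same time $D$. Let $T_C$ be the characteristic time of the store without delay, let $x=T_C/D$, and let $r>1$ solve $r+1/r=3+x$. We prove that LRU forwards at most $r$ times as much as any policy, even a clairvoyant one, plus an explicit error. The error is negligible when the mean PIT occupancy is large compared with the square root of the store capacity. For every $x>0$, an online policy attains the factor $r$ asymptotically on a periodic, non-renewal input. On a suitable Poisson input the 2-LRU filter attains $1+x$, which is within 2 of $r$. The proofs do not use the characteristic time approximation.

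## I. Introduction

An NDN router has two ways to avoid sending a request upstream. The content may be in its Content Store (CS), or a download may already be under way, in which case the request waits in the PIT. A better CS policy is therefore only useful if it captures requests that the PIT would not have absorbed anyway.

Ahmadi *et al.* [1] study this interaction for LRU and for 2-LRU, a variant that filters out unpopular contents. Their approximate analysis and simulations show that the forwarding rates of the two policies draw together as the download delay grows. They suggest that the PIT makes up for the missing filter. This leaves open whether a different filter, another eviction rule or proactive placement could do much better.

We answer this question for independent stationary requests and a constant delay $D$ common to all contents. These assumptions cover the evaluations of [1]. The answer depends on one parameter, the ratio $x=T_C/D$ of the zero-delay characteristic time to the delay, through

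$$r=r(x)=\frac{3+x+\sqrt{(3+x)^2-4}}{2}. \tag{1}$$

This factor satisfies $r+1/r=3+x$ and lies between $2.618+x$ and $3+x$. As $x\to0$ it tends to the square of the golden ratio.

Under these assumptions we obtain four results.

- No policy reduces the forwarding rate of LRU by more than the factor $r$, up to an explicit square-root error valid for every finite system (Theorem 1).
- Up to a similar error, delay never increases the forwarding rate of LRU, and it saves no more than lengthening the characteristic time by $2D$ would (Theorem 2).
- The factor $r$ is best possible for every $x>0$, even against online policies. The example uses periodic traffic that is not renewal (Theorem 3).
- There is Poisson traffic on which the filter of [1] gains a factor arbitrarily close to $1+x$ (Theorem 4).

Sec. II discusses earlier work and Sec. III sets out the model. The bounds are proved in Sec. IV and the examples are built in Sec. V. Sec. VI concludes.

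## II. Related Work

The closest work is [1], which extends the CS-PIT model of Dehghan *et al.* [2] and adapts the 2-LRU policy of [3]. Dabirmoghaddam *et al.* [4] use a similar model to argue that aggregation is rare in realistic networks. These papers evaluate particular policies through the characteristic time approximation [5], [6]. Jiang, Nain and Towsley [7] justify that approximation for stationary traffic without delay. Dai *et al.* [8] treat delay under Poisson traffic for a variant that updates the LRU list when a request arrives. We keep the insertion-on-download rule of [1], [2] and compare it with all policies.

Without delay, LRU has been compared with optimal policies on worst-case inputs [9] and under independent references [10]. Albers, Favrholdt and Giel [11] bound fault rates through a working set function, a notion going back to Denning (see [12]). Our Proposition 1 adapts this kind of counting to delayed downloads. The new steps are the covering argument of Proposition 2 and the matching construction.

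Work on delayed hits [13] mainly concerns latency. For adversarial inputs, the competitive ratio of LRU is then of order capacity times delay [14], [15]. We count downloads under stationary traffic, and our ratio decreases with the delay.

## III. System Assumptions

### A. The CS and the PIT

There are $K$ contents of equal size, and the CS has room for $C$ of them, $1\le C<K$. The router starts empty at time 0. A content whose download starts at time $s$ is *pending* during $[s,s+D)$. A content is *held* if it is pending or in the CS. A request for a content that is not held is forwarded and starts a download.

Let $N(I)$ be the number of downloads started in an interval $I$. The number of pending contents at time $t$ is

$$P(t)=N(t-D,t]. \tag{2}$$

For a policy $\pi$, let $\overline f_\pi$ and $\underline f_\pi$ be the upper and lower limits of $\mathbb E N(0,t]/t$ as $t\to\infty$. These forwarding rates give the mean PIT occupancy when multiplied by $D$. They give the forwarding probability of [1] when divided by the total request rate $\lambda$.

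### B. Policies

A *policy* decides whether to insert a content when its download ends. It may evict contents at any time, start downloads proactively, and know all future requests.

Under LRU every download ends with an insertion. A content is *refreshed* when it is inserted or has a CS hit. The CS contains the $C$ most recently refreshed contents, or all of them if there are fewer.

Under 2-LRU a filter lists the $C$ most recently requested names. A download ends with an insertion exactly when some request during it, including the first, found the name in the filter. The CS is otherwise managed as under LRU. This is the policy of [1] with its default filter size.

### C. Request Process

Requests for different contents form independent, stationary, simple point processes on the real line. They are almost surely non-empty and have finite rates $\lambda_k$. To avoid ties, we assume that almost surely no two requests are exactly $D$ apart.

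A *gap* is the time between successive requests for one content. Let $F_k(T)$ be the Palm probability that a gap of content $k$ is shorter than $T$. We use two counts:

- $S(I)$, the number of distinct contents requested in $I$;
- $L_T(I)$, the number of requests in $I$ preceded by a gap of at least $T$.

Put $W(T)=\mathbb E S(0,T]$ and $\mu(T)=\sum_k\lambda_k(1-F_k(T))$. Standard Palm identities (see [7, Sec. 2] and [12]) give

$$\mathbb E L_T(I)=\mu(T)|I|,\qquad W(T)=\int_0^T\mu(s)\,ds. \tag{3}$$

Requests *followed* by a gap of at least $T$ also have rate $\mu(T)$. The function $\mu$ is non-increasing, so $W$ is concave.

### D. The Characteristic Time

Define $T_C$ by $W(T_C)=C$ and set $x=T_C/D$. This is the usual characteristic time of a cache without delay, and $\mu(T_C)$ is the usual estimate of its miss rate. Here $T_C$ serves only as a parameter of the traffic and the capacity. We do not assume that eviction times concentrate around any value.

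## IV. Performance Limits with Non-Zero Delay

We bound all policies from below and LRU from above, both in terms of $W$, and then compare the bounds.

### A. Arbitrary Policies

**Proposition 1.** *For every policy $\pi$ and every $A>0$,*

$$W(A)\le C+(A+D)\,\underline f_\pi .$$

*Proof.* Say that a content is *released* when it stops being held. Every holding period begins with a download, so there are at most as many releases as downloads.

For $u\ge A$, a content requested in $(u-A,u]$ is in the CS at $u$, is pending at $u$, or was released in $(u-A,u]$. Integrate this count over $u\in[A,t]$. Each download contributes at most $D$ and each release at most $A$. Hence

$$(t-A)W(A)\le Ct+(A+D)\,\mathbb E N(0,t].$$

Divide by $t$ and take the lower limit. ∎

### B. LRU CS

For $0\le u\le t$, the contents refreshed in $(u,t]$ and the contents in the CS at $t$ are both initial segments of the list ordered by last refresh. Under LRU and 2-LRU we therefore have the following alternative.

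> (∗) Either every content refreshed in $(u,t]$ is in the CS at $t$, or the CS is full at $t$ and all its contents were refreshed in $(u,t]$.

Let $\mathcal H(u,t)$ be the set of contents pending at $u$ or requested in $(u,t]$, and let $H(u,t)$ be its size. Under LRU,

$$S(u,t]\le H(u,t)\le S(u-D,t]. \tag{4}$$

**Lemma 1.** *Under LRU, let content $k$ be requested at time $t>u\ge0$. Call $k$ recent if it is pending at $u$ or requested in $(u,t)$.*

*(a) If $k$ is recent and the request is forwarded, then $C+P(t)\le H(u,t)$.*

*(b) If $k$ is not recent and the request is not forwarded, then $C+P(t)\ge H(u,t)$.*

*Proof.* For $v\ge u$, the set $\mathcal H(u,v)$ consists exactly of the contents pending at $v$ or refreshed in $(u,v]$. Indeed, a request either refreshes its content or leaves it pending, and a pending content stays pending until it is refreshed. Conversely, a download that overlaps $(u,v]$ or ends in it was in progress at $u$ or was started by a request in $(u,v]$.

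By (∗), either all of $\mathcal H(u,v)$ is held at $v$, or the CS is full and every held content is in $\mathcal H(u,v)$. Take $v$ just before $t$. In case (a), $k$ rules out the first possibility. In case (b), it rules out the second. The remaining inclusion is preserved by the request at $t$, after which $k$ belongs to both sets. Counting gives the result. ∎

We shall evaluate $S$ and $L_T$ at times that depend on the cache state, so we need uniform control of their fluctuations.

**Lemma 2.** *Let $A\ge D$, $T>0$ and $j=\lceil D/T\rceil$. Then*

$$\mathbb E\sup_{0\le u\le D}\big|S(u-A,u]-W(A)\big|\le\sqrt{W(A)}+8\sqrt{D\mu(A)},$$

$$\mathbb E\sup_{0\le u\le D}\big|L_T(u-D,u]-D\mu(T)\big|\le8\sqrt{jD\mu(T)}.$$

*Proof.* Suppose that each content independently places at most one point in an interval. Let $\nu$ be the total number of points and $V(u)$ the number up to time $u$. By symmetrization [16, Sec. 2.3], $\mathbb E\sup|V-\mathbb EV|$ is at most twice the expected maximum modulus of the same count with an independent random sign on each content. Given the points, this signed count is a simple random walk of $\nu$ steps. Doob's $L^2$ inequality bounds its expected maximum modulus by $2\sqrt\nu$. Thus

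$$\mathbb E\sup_u|V(u)-\mathbb EV(u)|\le4\sqrt{\mathbb E\nu}. \tag{5}$$

The same bound holds when counting from the right end.

The count $S(u-A,u]$ equals $S(-A,0]+L_A(0,u]$ minus the number of requests in $(-A,u-A]$ followed by a gap of at least $A$. The first term is a sum of independent indicators and has variance at most $W(A)$. Since $A\ge D$, each content contributes at most one point to each of the other two terms. Applying (5) to both gives the first bound.

For the second, cut $(-D,D]$ into $2j$ half-open pieces of length $D/j\le T$. Each content contributes at most one point of $L_T$ to each piece. The window $(u-D,u]$ meets each piece in an initial or final segment. Summing (5) over the pieces gives $2j\cdot4\sqrt{D\mu(T)/j}$. ∎

The next bound rests on Lemma 1(a). LRU can forward a request that follows a short gap only when the PIT is small. By (2), a small PIT limits all the forwarding done during the preceding delay.

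**Proposition 2.** *For every $T>0$, with $j=\lceil D/T\rceil$,*

$$D\overline f_{\rm LRU}\le\max\{D\mu(T),\,W(T+D)-C\}+\sqrt{W(T+D)}+16\sqrt{jD\mu(T)}.$$

*Proof.* Call a forwarded request *early* if it occurs after time $T+D$ and follows a gap shorter than $T$. Fix a horizon $t$. Let $t_1$ be the time of the last early request in $(0,t]$. Let $t_{i+1}$ be the time of the last one in $(0,t_i-D]$, and continue while there is one. The intervals $I_i=(t_i-D,t_i]$ are disjoint, lie in $(0,t]$ and cover all early requests up to $t$.

Lemma 1(a) with $u=t_i-T$, together with (2) and (4), gives

$$N(I_i)=P(t_i)\le S(t_i-T-D,t_i]-C.$$

Outside these intervals, every request forwarded after time $T+D$ is counted by $L_T$. Therefore

$$N(0,t]\le N(0,T+D]+L_T(0,t]+\sum_iX(t_i),$$

where $X(u)=S(u-T-D,u]-C-L_T(u-D,u]$.

Each cell $(mD,(m+1)D]$ contains at most one $t_i$, and $X$ is stationary. It follows that

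$$D\overline f_{\rm LRU}\le D\mu(T)+\mathbb E\sup_{0\le u\le D}X(u)^+.$$

The mean of $X(u)$ is $W(T+D)-C-D\mu(T)$. Lemma 2 and $\mu(T+D)\le\mu(T)$ complete the proof. ∎

### C. The Largest Possible Gain over LRU

**Theorem 1.** *Assume independent stationary requests and a common delay $D$, as in Sec. III. Let $\pi$ be any policy, let $Q=D\underline f_\pi$ be its mean PIT occupancy, and let $r=r(T_C/D)$. Then*

$$D\overline f_{\rm LRU}\le rQ+24\sqrt{rQ}+\sqrt C .$$

*In particular, $\overline f_{\rm LRU}\le(1+o(1))\,r\,\underline f_\pi$ along any sequence of systems with $Q/\sqrt C\to\infty$.*

*Proof.* Take $D$ as the time unit, so that $T_C=x$. Set $T=r-2$. Then $T>1/2$ and $T-x=1-1/r>0$.

Proposition 1 with $A=T+1$ gives $W(T+1)-C\le rQ$. By (3) and Proposition 1 with $A=T$,

$$\mu(T)\le\frac{W(T)-W(x)}{T-x}\le\frac{(r-1)Q}{1-1/r}=rQ.$$

Apply Proposition 2 with $j\le2$. Its error terms sum to at most $\sqrt{C+rQ}+16\sqrt{2rQ}\le\sqrt C+24\sqrt{rQ}$. ∎

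### D. The Gain Due to the PIT

The covering argument also bounds the effect of aggregation on LRU itself.

**Theorem 2.** *Under the assumptions of Sec. III, let $\Delta=\sqrt C+17\sqrt{\lceil1/x\rceil D\mu(T_C)}$. Then*

$$D\mu(T_C+2D)-\Delta\le D\underline f_{\rm LRU}\le D\overline f_{\rm LRU}\le D\mu(T_C)+\Delta .$$

*Proof.* By (3), $W(T_C+D)\le C+D\mu(T_C)$. The upper bound follows from Proposition 2 with $T=T_C$.

For the lower bound, put $A=T_C+D$ and $G=A+D$. Consider the requests in $(0,t]$ that follow a gap of at least $G$ and are not forwarded. They all occur after time $G$. Cover them by intervals $I_i=(t_i-D,t_i]$ as before.

The content requested at $t_i$ is not recent for $u=t_i-A$. Lemma 1(b) and (4) give $N(I_i)\ge S(t_i-A,t_i]-C$. Hence

$$N(0,t]\ge L_G(0,t]-\sum_iX'(t_i),$$

where $X'(u)=L_G(u-D,u]-S(u-A,u]+C$. Since $W(A)-C\ge D\mu(G)$, the mean of $X'(u)$ is at most zero. Lemma 2 gives $\mathbb E\sup_{0\le u\le D}X'(u)^+\le\Delta$, and we conclude as in Proposition 2. ∎

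## V. Extremal Traffic and Insights

Throughout this section $D=1$ and $n\to\infty$ is a scale parameter.

### A. Traffic That Attains the Factor

**Theorem 3.** *For every $x>0$ and $0<\varepsilon<1$ there are systems with independent stationary periodic requests, $C=\Theta(n)$ and $T_C\to x$, and an online policy $\pi$, such that for large $n$*

$$\overline f_\pi\le(1+\varepsilon)n,\qquad \underline f_{\rm LRU}\ge(r(x)-\varepsilon)n .$$

In the example, requests come in sessions interrupted by pauses. A good policy downloads a content once per session and drops it when the session ends. LRU spends space on finished sessions and consequently loses every content just before its pause ends.

*Proof.*

**1) Configuration.** Choose an irrational $\delta$ with $0<2\delta<\min(x,1)$ and a multiple $\ell$ of $\delta$ in $(1,2)$. Put

$$c=(r-1)\ell+rx,\qquad \beta=\frac{\varepsilon}{2(r^2+r+1)}.$$

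Choose $\eta\in(0,1)$ so small that

$$(1-\beta)\big(c+(r-1)\eta\big)<c, \tag{6}$$

and set $p=r-2+\eta$, so that $p>x$. By avoiding countably many values of $\eta$, we ensure that no integer combination of $\delta$ and $p$ equals 1.

A *burst* is a run of requests at spacing $\delta$ that spans time $\ell$. A *session of order $i$* consists of $i$ bursts and then a single *closing* request, with a pause of length $p$ after each burst. We distinguish three types of request:

- the *opening* is the first request of the session;
- a *resumption* ends a pause, so the closing is a resumption;
- all other requests are *inner*.

There are $K=n\Pi$ contents. Each repeats one session with period $\Pi$ and an independent uniform phase. The orders are $\lfloor r\rfloor-1$ and $\lfloor r\rfloor$, in proportions that make the mean order $r-1+O(1/n)$. A session lasts at most $r^2+r$, so successive sessions are separated by a silence of at least $Z=\Pi-r^2-r$. We fix the integer $\Pi$ so that

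$$Z>p+1,\qquad Z-1>c+(r-1)\ell+r. \tag{7}$$

Openings and closings each have rate $n$, and resumptions have rate $(r-1)n+O(1)$. By (3),

$$W(T)=\big((r-1)\ell+rT\big)n+O(1)\qquad(\delta\le T\le p), \tag{8}$$

and the right side is an upper bound on $W(T)$ for larger $T$. Taking $C=\lfloor cn\rfloor$ gives $T_C\to x$.

We use finitely many traffic counts, over windows of fixed lengths. Each is a sum over contents of a periodic step function of time minus phase. By the Glivenko–Cantelli theorem, there is an event of probability $1-o(1)$ on which all of them are within $o(n)$ of their means at all times. We work on this event, with $n$ large.

**2) A descent principle.** Let $\mathcal E$ be a set of positive request times, and let $g(t)$ count its points in $(t-1,t]$. For our traffic $g$ is bounded. We claim that $\mathcal E$ is finite if, for some $a>0$, we have $g(t)<g(t-a)$ at all sufficiently late $t\in\mathcal E$.

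For such a $t$, the interval $(t-a-1,t-a]$ contains points of $\mathcal E$. The last of them, $t'$, satisfies $g(t')\ge g(t-a)>g(t)$. If $\mathcal E$ were infinite, we could start late enough to repeat this step arbitrarily often. That contradicts the boundedness of the integer-valued function $g$.

**3) LRU forwards every opening after time $Z$.** Suppose an opening at $t>Z$ is not forwarded. Its content is not recent for $u=t-Z+1$. The openings in $(u,t]$ belong to distinct contents, so Lemma 1(b) gives

$$(Z-1)n-o(n)\le H(u,t)\le C+P(t)\le C+S(t-1,t].$$

The right side is at most $(c+(r-1)\ell+r)n+o(n)$. This contradicts (7).

**4) LRU eventually forwards no inner request.** Let $g(t)$ count the inner requests forwarded in $(t-1,t]$. Suppose one is forwarded at a late time $t$, and put $u=t-2\delta$. Its content is recent, so $C+P(t)\le H(u,t)$. By step 3, $P(t)\ge n+g(t)-o(n)$.

Consider a content pending at $u$ whose download was started by the first request of a burst. Since $\ell>1$, that burst continues after $u$, and the content is counted in $S(u,t]$. Every other download in progress at $u$ was started by a closing or an inner request. Thus

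$$H(u,t)\le S(u,t]+n+g(u)+o(n).$$

Using (8), we obtain

$$g(t)\le g(t-2\delta)-r(x-2\delta)n+o(n).$$

By step 2, only finitely many inner requests are forwarded.

**5) LRU eventually forwards every resumption.** Let $y(t)$ count the resumptions in $(t-1,t]$ that are not forwarded. Suppose one occurs at a late time $t$, and put $u=t-p$. The requests for its content in $(u-1,u]$ are all inner, so by step 4 the content is not pending at $u$. It is therefore not recent, and $H(u,t)\le C+P(t)$. Step 4 also gives $P(t)\le rn-y(t)+o(n)$.

At least $n-y(u)-o(n)$ closings are forwarded in $(u-1,u]$. Their contents are pending at $u$ and, by (7), are not requested in $(u,t]$. Hence

$$H(u,t)\ge S(u,t]+n-y(u)-o(n).$$

By (8), $S(u,t]-C=r(p-x)n+o(n)$. By (1), $r(p-x)=r-1+r\eta$. Combining these relations gives

$$y(t)\le y(t-p)-r\eta n+o(n).$$

By step 2, all but finitely many resumptions are forwarded. Together with step 3, this gives $\underline f_{\rm LRU}\ge rn-o(n)$.

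**6) A policy with about one download per session.** The policy $\pi$ excludes a fraction $\beta$ of the contents of each order and never inserts them. It inserts any other content if its session is still in progress and there is room, and evicts it at the closing. This requires only the session patterns and past requests.

A stored content belongs to a session in progress that opened at least one time unit earlier. By (1), $(r-1)(r-2)-1=rx$. The space needed is therefore at most

$$(1-\beta)\big((r-1)(\ell+p)-1\big)n+o(n)=(1-\beta)\big(c+(r-1)\eta\big)n+o(n).$$

By (6) there is always room, so the contents that are not excluded need one download per session. Excluded contents need at most $r^2+r+1$. The forwarding rate is thus at most $(1+\varepsilon/2)n+o(n)$ on our event. On the complement, which has probability $o(1)$, it is at most $K=O(n)$. ∎

### B. The Gain of the Filter under Poisson Requests

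Apart from an additive constant, the factor is already attained with the simplest traffic model of [1] and the filter proposed there.

**Theorem 4.** *For every $x>0$ and $\varepsilon>0$ there are systems with independent Poisson requests, $C=\Theta(n)$ and $T_C\to x$, such that for large $n$*

$$\overline f_{\text{2-LRU}}\le(1+\varepsilon)n,\qquad\underline f_{\rm LRU}\ge(1+x-\varepsilon)n .$$

*Proof.*

**1) Configuration.** Fix a large $\Lambda$ and let $\kappa=xe^{\Lambda x}$. Take $C=\lceil\kappa n\rceil$. There are $C$ *hot* contents of rate $\Lambda$ and $n^2$ *cold* contents of rate $1/n$. Then

$$W(T)/n\to\kappa(1-e^{-\Lambda T})+T.$$

This limit is strictly increasing and equals $\kappa$ at $T=x$, so $T_C\to x$.

Let $Y(t)$ be the number of hot contents outside the CS. It is at least the number of cold contents in the CS, with equality when the CS is full. A hot content outside the CS is either pending or forwarded at rate $\Lambda$. Each download is pending for one time unit. Under either policy, therefore,

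$$(1+1/\Lambda)\,\mathbb EN_{\rm hot}(0,t]=\int_0^t\mathbb EY(u)\,du \tag{9}$$

up to a term that is bounded in $t$.

**2) LRU.** Fix $a\in(0,x)$ and put $b=xe^{\Lambda(x-a)}>a$. For $t>a+1$, let $V$ be the number of distinct cold contents inserted in $(t-a,t]$. Let $U$ be the number of hot contents not requested in that interval. The two cases of (∗) give

$$Y(t)\ge\min\{V,\,(U-P(t-a))^+\}.$$

The variable $U$ is binomial, and $\mathbb E|U-bn|=O(\sqrt n)$.

On average at most $C+n$ cold contents are held. Cold requests that are not forwarded thus have rate $O(1)$. The number of cold contents requested in $(t-a-1,t-1]$ is binomial with mean $an+O(1)$. It follows that $\mathbb E(an-V)^+=O(\sqrt n)$.

For every $z\ge0$ we have $\min\{an,(bn-z)^+\}\ge an-(a/b)z$. Hence

$$\mathbb EY(t)\ge an-(a/b)\,\mathbb EP(t-a)-O(\sqrt n).$$

Insert this in (9) and add the cold forwarding rate, which is $n-O(1)$. We obtain

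$$(1+1/\Lambda+a/b)\,\underline f_{\rm LRU}\ge(1+a)n-O(\sqrt n).$$

Taking $a$ close to $x$ and then $\Lambda$ large gives the bound for LRU.

**3) 2-LRU.** Fix an integer $m$, put $A=1+mx/2$, and apply (∗) to $(t-A,t]$ for $t>A$.

In the second case of (∗), $Y(t)$ is at most the number of cold refreshes in the window. Cold CS hits and cold filter hits each have rate at most $C/n$, and each insertion needs its own filter hit. This number therefore has mean $O(1)$.

In the first case, a hot content outside the CS had no filter hit in $(t-A,t-1]$, because a filter hit leads to a refresh within one time unit. Cut this interval into $m$ slots of length $x/2$. Since $\lim W(x/2)/n<\kappa$, with probability $1-o(1)$ at most $C$ contents are requested in each slot. Two requests for the same content within a slot then produce a filter hit.

Let $q<1$ be the probability that a Poisson variable of mean $\Lambda x/2$ is at most 1. The two cases together give $\mathbb EY(t)\le Cq^m+o(n)$, uniformly in $t>A$. By (9),

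$$\overline f_{\text{2-LRU}}\le(1+\kappa q^m)n+o(n).$$

It remains to take $m$ large. ∎

### C. Discussion

The parameter $x$ limits both the gain from the PIT and the gain from a better policy, in opposite directions. In the Poisson, hyper-exponential and interrupted Poisson models of [1], each gap law is a mixture of exponentials. Its density at $T$ is therefore at most $1/(eT)$, and

$$\frac{\mu(T_C)-\mu(T_C+2D)}{\lambda}\le\frac{2}{ex}.$$

Suppose that, for such traffic, the forwarding probability of LRU is below the zero-delay estimate $\mu(T_C)/\lambda$ by at least $\sigma+\Delta/(\lambda D)$, for some $\sigma>0$. Theorem 2 then forces $x\le2/(e\sigma)$, so the factor in Theorem 1 is less than $3+2/(e\sigma)$. This holds for every popularity law and catalogue size. It gives a precise sense in which an effective PIT makes up for a missing filter. The factor is a worst case over traffic, and the gain for a particular Zipf law may be much smaller.

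## VI. Conclusion

For independent stationary requests and a common download delay, $r(T_C/D)$ is the exact worst-case factor by which a policy can reduce the upstream demand of LRU, when the PIT occupancy is large compared with $\sqrt C$. The bound holds against clairvoyant and proactive policies, and an online policy attains it.

If traffic is restricted to Poisson or renewal processes, our results place the worst-case factor between $1+x$ and $r(x)<3+x$ but do not determine it. Random and content-dependent delays are not covered, since the covering argument relies on identity (2).
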